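\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\TDLC}{TDL$^{\#}$}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Feps}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\id}[1]{\mathit{#1}}
\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\pre}{pre}

\title{Deciding Counting Invariants of Multithreaded Programs\\
of Bounded Depth or of Given Tree Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TDL is a model of multithreaded programs with name generation, name passing and
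thread creation. Delzanno proved that safety is decidable for TDL when every
thread has at most one local variable and the violations form an upward closed
set. We relax both restrictions.

Our properties are equations between counting terms, which are built with
addition, multiplication and sums over all threads or names. They express the
upward closed violations, and also properties such as the exactness of reference
counts. Threads may have any number of numeric variables, assign counting terms
to them, and test counting terms for being nonzero.

We prove that such an equation can be verified whenever the reachable
configurations have tree rank at most a given number. Tree rank is a parameter
introduced here. It is bounded on all depth-bounded programs, and on some
ordinary TDL programs of unbounded depth. For depth-bounded programs, in
particular for those with one name variable per thread, no bound needs to be
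given. Deciding whether an arbitrary program respects both a given depth bound
and a given equation is $\Feps$-complete, like coverability for depth-bounded
processes. With inequalities in place of equations the problem is undecidable,
already for Delzanno's programs.
\end{abstract}

\section{Introduction}

A thread that allocates an object, sends a pointer to it and starts another
thread uses three mechanisms, each of which can make a state space infinite. The
Thread Definition Language (TDL) of \citet{Del07} isolates them. Its threads are
finite-state machines that store names in local variables, generate fresh names,
exchange them by rendez-vous and create new threads. Delzanno showed that TDL is
Turing powerful. His Theorem~3 states that safety is decidable under two
restrictions. The program must be \emph{monadic}, with at most one variable per
thread and per message, and the violations must form an \emph{upward closed} set
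of configurations.

\paragraph{The Problem}
The first restriction has since been weakened, in the setting of the
$\pi$-calculus. A system is \emph{depth-bounded} if the simple paths in its
communication topologies have bounded length \citep{Mey08}. Reachability of an
upward closed set, or \emph{coverability}, is decidable for these systems even
if the bound is unknown \citep{WZH10}, and its complexity is $\Feps$
\citep{Bal22}. To our knowledge this is the most general decidable class that has
been studied for name-passing processes.

These results rest on monotonicity \citep{ACJT96,FS01}, so they keep the second
restriction: adding threads to a bad configuration must leave it bad. This fails
for properties such as ``an idle server has as many acknowledgments as requests''
or ``the counter of every object equals the number of threads that refer to it''.
Bounded depth also excludes every program in which many names can be linked to
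many others. We ask whether safety remains decidable without these two
limitations.

\paragraph{Algebraic Backward Analysis}
For programs with finitely many numeric variables and disequality guards,
polynomial equations can be verified by computing weakest preconditions.
Termination follows from Hilbert's basis theorem \citep{MOS04}. The method
extends to infinitely many variables when a basis theorem holds up to symmetry
\citep{GL24,GLo25}.

Two obstacles arise in our setting. First, threads with two names are counted by
variables indexed by pairs of names, for which there is no such basis theorem.
Second, our properties contain sums of unbounded length, so they are not
polynomials in those variables. We deal with both by describing each
configuration through numbers placed on the nodes of a tree. The program never
sees this tree, and the trees of successive configurations need not be related.

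\paragraph{Our Contribution}
We extend TDL with numeric variables and \emph{counting terms}, and call the
result \TDLC. A closed counting term is an \emph{invariant} if it is zero in all
reachable configurations. Coverability in TDL is a special case of
non-invariance (Proposition~\ref{prop:up}). We prove the following.
\begin{itemize}
\item Invariance is decidable for programs whose reachable configurations have
\emph{tree rank} at most $k$, provided that $k$ is given
(Theorem~\ref{thm:rank}). Bounded depth implies bounded tree rank, and the
converse fails for ordinary TDL programs (Example~\ref{ex:groups}). So the
theorem goes beyond depth-bounded systems even for coverability in the original
language.
\item For an arbitrary program and a given $k$, it is decidable whether all
reachable configurations have depth at most $k$ and make a given term zero. This
problem is $\Feps$-complete (Theorem~\ref{thm:depth}). The new part is the upper
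bound; the lower bound is inherited from coverability.
\item Invariance is decidable for depth-bounded programs with no bound given. In
particular it is decidable when each thread has one name variable and any number
of numeric variables (Theorem~\ref{thm:monadic}). Delzanno's theorem is the case
with no numeric variables, no counting in guards, and upward closed violations.
\end{itemize}
Equations cannot be replaced by inequalities or disequations
(Proposition~\ref{prop:undec}).

\paragraph{Plan of the Paper}
Section~\ref{sec:lang} defines \TDLC\ and examines what counting terms express.
Section~\ref{sec:arrays} translates programs into a low level language of arrays.
Section~\ref{sec:verif} introduces tree rank, bounds the length of shortest
violating runs and derives the three theorems. Section~\ref{sec:concl} discusses
related work. An ordinal estimate is deferred to the appendix.

\section{Threads with Counting Terms (\TDLC)}
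\label{sec:lang}

\paragraph{Terminology}
We fix a countably infinite set of \emph{names}. Finitely many of them, including
$\bot$, are \emph{constants}. \emph{Name variables} $x,y,\ldots$ range over names,
and \emph{numeric variables} $u,v,\ldots$ range over $\Rat$. A \emph{name
expression} $e$ is a name variable or a constant. \emph{Counting terms} are given
by
\[
t ::= q \;\mid\; u \;\mid\; [e=e'] \;\mid\; t+t \;\mid\; t\cdot t \;\mid\;
\textstyle\sum_{y} t \;\mid\; \sum_{s(\bar y;\bar v)} t ,
\]
where $q\in\Rat$ and $s$ is a control location. The first sum binds $y$. The
second binds $\bar y$ and $\bar v$, which stand for the name variables and the
numeric variables of a thread at $s$. An \emph{assignment} is a list of items
$x:=e$, $u:=t$ and $u:={?}$ with distinct targets.

\begin{definition}
A \emph{thread definition} consists of a finite set of control locations, an
initial location, a nonempty list of name variables, a list of numeric variables,
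and finitely many rules of the following forms. Here the \emph{guard} $g$ is a
counting term and $\alpha$ is an assignment.
\begin{itemize}
\item \emph{Internal move:} $s\to s'\,[g,\alpha]$.
\item \emph{Name generation:} $s\to s'\,[g,x:=\id{new}]$.
\item \emph{Thread creation:} $s\to s'\,[g,\id{run}\ P\ \id{with}\ \alpha]$, where
$\alpha$ initializes all variables of $P$.
\item \emph{Sending:} $s\xrightarrow{e!m}s'\,[g,\alpha]$, where $m$ is a tuple of
variables of the thread.
\item \emph{Reception:} $s\xrightarrow{e?m}s'\,[g,\alpha]$, where $m$ is a tuple
of distinct new variables, which $g$ and $\alpha$ may read.
\end{itemize}
Otherwise a rule reads only variables of its own thread. A \emph{program} $\calT$
is a finite set of thread definitions with disjoint locations and variables,
together with a finite multiset of initial threads.
\end{definition}

A thread that needs no name variable is given an unused one. A program is
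\emph{monadic} if every thread definition has one name variable; this puts no
limit on numeric variables. A program is \emph{plain} if it has no numeric
variables and its guards are products of terms $[x=e]$ and $1-[x=e]$. The TDL
programs of \citet{Del07} are plain programs.

\subsection{Operational Semantics}

A \emph{configuration} $G=\tuple{N,p_1,\ldots,p_r}$ consists of a finite set $N$
of \emph{used names}, which contains the constants, and a multiset of threads. A
thread $p_i=\tuple{s,\bar a;\bar q}$ has a location, a tuple of names from $N$
and a tuple of rationals.

Terms are evaluated in $G$ under a valuation of their free variables. The bracket
$[e=e']$ is $1$ if the two names are equal and $0$ otherwise. The sum $\sum_y$
ranges over $N$. The sum $\sum_{s(\bar y;\bar v)}$ ranges, with multiplicity,
over the threads $\tuple{s,\bar a;\bar q}$ of $G$, and binds $\bar y,\bar v$ to
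$\bar a,\bar q$. We write
\[
\#s=\sum_{s(\bar y;\bar v)}1,\qquad
\#s(\bar e)=\sum_{s(\bar y;\bar v)}\prod_j[y_j=e_j].
\]

\begin{definition}
We write $G\Rightarrow G'$ if one thread executes a rule of the first three
kinds, or two distinct threads execute a sending and a reception together. In the
latter case the channel expressions must have the same value, the tuples must
agree in length and sorts, and the receiver's tuple is bound to the values of the
sender's. Each participant must be at the source location of its rule, and its
guard must have a \emph{nonzero} value.

The participants move to their target locations and perform their assignments.
All terms are evaluated in $G$. The item $u:={?}$ chooses any rational. The item
$x:=\id{new}$ chooses a name outside $N$ and adds it to $N$. A thread creation
adds a thread at the initial location of $P$.
\end{definition}

In the initial configuration $G_0$ only the constants are used, and all variables
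hold $\bot$ or $0$. A \emph{run} is a finite sequence of steps from $G_0$. It
\emph{violates} a closed term $t$ if $t\neq0$ in its last configuration. The term
$t$ is an \emph{invariant} if no run violates it. Several terms are all
invariants exactly when the sum of their squares is one. We omit guards equal
to~$1$.

\begin{example}
Suppose that a main thread repeatedly generates a name and starts an object
thread $\id{Obj}(x;n)$ with that name and with $n=0$. Objects and references
$\id{Ref}(x')$ have the rules
\[
\begin{array}{ll}
\id{live}\to\id{inc}\ [n:=n+1], &
\id{inc}\to\id{live}\ [\id{run}\ \id{Ref}\ \id{with}\ x':=x],\\[2pt]
\id{live}\xrightarrow{x?\tuple{}}\id{live}\ [n:=n-1],\qquad &
\id{ref}\xrightarrow{x'!\tuple{}}\id{gone}.
\end{array}
\]
This program is monadic. Its reference counts are exact if and only if
$\sum_{\id{live}(y;v)}(v-\#\id{ref}(y))^2$ is an invariant. Counting terms are
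equally useful for plain programs: the property of servers in the introduction is
$\sum_{\id{idle}(y)}(\#\id{req}(y)-\#\id{ack}(y))^2$. In both cases the set of
violations is neither upward nor downward closed.
\end{example}

Programs need not be monotone either. The guard $\#\id{req}-\#\id{ack}$ can be
disabled by adding a thread.

\subsection{Expressive Power of Counting Terms}

Let $B$ be a finite multiset of threads of a plain program. A configuration
\emph{covers} $B$ if it contains the image of $B$ under an injective renaming of
names that fixes the constants. As usual, an upward closed set is given by
finitely many such multisets, and consists of the configurations that cover one
of them.

\begin{proposition}\label{prop:up}
From an upward closed set $U$ of configurations of a plain program one can
compute a closed term that is nonzero exactly on $U$.
\end{proposition}
\begin{proof}
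Let $B$ consist of the threads $p_i=\tuple{s_i,\bar e_i}$, and regard its
non-constant names as variables $y_1,\ldots,y_r$. Let $\Delta$ be the product of
the terms $1-[y_i=y_j]$ for $i<j$ and $1-[y_i=c]$ for constants $c$. Let $n_i$ be
the number of $j<i$ with $p_j=p_i$. Put
\[
t_B=\sum_{y_1}\cdots\sum_{y_r}\Delta\cdot\prod_i\bigl(\#s_i(\bar e_i)-n_i\bigr).
\]
The last product is a product of falling factorials of natural numbers. So every
summand is nonnegative, and it is positive exactly when the values of
$y_1,\ldots,y_r$ witness that $B$ is covered. It remains to add the terms $t_B$
for the multisets $B$ that define $U$.
\end{proof}

The next result explains why we consider equations. Its proof adapts the
simulation of zero tests by fresh names due to \citet{RF11}.

\begin{proposition}\label{prop:undec}
Let $t=\#\id{halt}-\#\id{tok}$. For plain monadic programs it is undecidable
whether $t\le0$ holds in all reachable configurations. The same is true of $t<1$
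and of $t\neq1$.
\end{proposition}
\begin{proof}
Take a two counter machine that empties its counters before halting. A controller
thread follows its instructions, guesses the outcome of each test, and ends at
$\id{halt}$. Over constant channels it gives commands to one keeper thread per
counter, and waits for their completion.

A keeper starts with $x:=\id{new}$. To increment, it creates a thread at location
$\id{tok}$ that holds $x$. To decrement, it sends on channel $x$ to such a
thread, which then leaves $\id{tok}$. On the guess ``zero'' it executes
$x:=\id{new}$.

A wrong guess ``nonzero'' blocks. A wrong guess ``zero'' leaves a thread at
$\id{tok}$ forever, since nobody sends on its name again. Hence $t=1$ is
reachable if and only if the machine halts. Since $t$ is always an integer and at
most $1$, the three conditions are equivalent.
\end{proof}

\section{From \TDLC\ to Array Systems}
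\label{sec:arrays}

We translate programs into a language with a single kind of rule and a fixed
domain, in which preconditions are computed by substitution.

\subsection{Preliminaries on Array Systems}

Fix finitely many \emph{array symbols}, each of arity at least one. A
\emph{store} $M$ consists of a finite nonempty domain $D$ and a function
$D^n\to\Rat$ for each symbol of arity $n$. \emph{Array terms} are given by
\[
t::=q\;\mid\; u\;\mid\;[x=y]\;\mid\; A(\bar x)\;\mid\; t+t\;\mid\; t\cdot t\;\mid\;
\textstyle\sum_y t ,
\]
where name variables and sums now range over $D$. We call $A(\bar x)$ an
\emph{atom}, and write $[\bar x=\bar y]$ for $\prod_j[x_j=y_j]$.

A \emph{rule} has a nonempty list of name parameters, a list of numeric
parameters, a guard $g$, and finitely many \emph{updates}
$A_i(\bar x_i)\mathrel{+}=t_i$. The entries of $\bar x_i$ and the free variables
of $g$ and $t_i$ are parameters. The rule can fire under any valuation of its
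parameters with $g\neq0$. The successor store has the same domain, and its value
of $A(\bar y)$ is the value in the old store of
\begin{equation}\label{eq:update}
A(\bar y)+\sum_{i\,:\,A_i=A}[\bar y=\bar x_i]\cdot t_i .
\end{equation}
An \emph{array system} is a finite set of rules.

\subsection{Translation from \TDLC\ to Array Systems}

\paragraph{Configurations}
Give a private \emph{tag} to each thread of $G$ that has numeric variables, and
let $D(G)$ consist of $N$ and these tags. The \emph{key} of a thread is its tuple
of names, followed by its tag if it has one. For a location $s$, let
$A_s^G(\bar a)$ be the number of threads at $s$ with key $\bar a$.

A store \emph{represents} $G$ if, up to a renaming of its domain $D$, we have
$D\supseteq D(G)$ and its arrays are the following.
\begin{itemize}
\item $A_s$ is $A_s^G$, extended by zero.
\item For a numeric variable $u$, $U_u(i)$ is the value of $u$ in the thread with
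tag $i$, and $0$ if there is no such value.
\item $\id{Name}$, $\id{Free}$ and $\id{Is}_c$ are the indicator functions of
$N$, of $D\setminus D(G)$ and of the constant $c$.
\end{itemize}

\paragraph{Terms}
The translation $t^\bullet$ commutes with $+$ and $\cdot$. It turns a comparison
of a variable $y$ with a constant $c$ into $\id{Is}_c(y)$, and a comparison of
two constants into $0$ or $1$. For sums we put
\[
\Bigl(\sum_y t\Bigr)^\bullet=\sum_y\id{Name}(y)\cdot t^\bullet,\qquad
\Bigl(\sum_{s(\bar y;\bar v)}t\Bigr)^\bullet=
\sum_{\bar y}\sum_i A_s(\bar y,i)\cdot t^\bullet[U_{u_j}(i)/v_j]_j ,
\]
where $u_j$ is the $j$-th numeric variable of a thread at $s$. The variable $i$
is omitted if such threads have no tag.

\paragraph{Rules}
We create one array rule for each program rule of the first three kinds, and one
for each pair of a sending and a reception with matching tuples. Its name
parameters are a key $\bar x$ for each participant, a variable $x_c$ for each
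constant, and a variable $x_{\id{new}}$ if the step creates a name or a tag. It
has one numeric parameter for each item $u:={?}$.

In the translated terms we replace each received variable by the variable that is
sent, and then each numeric variable $u$ of a participant with tag $i$ by
$U_u(i)$. A constant $c$ used as a channel or assigned to a variable becomes
$x_c$. The guard is the product of
\begin{itemize}
\item the translated guards, the terms $\id{Is}_c(x_c)$, and
$\id{Free}(x_{\id{new}})$ if that parameter exists;
\item $A_s(\bar x)$, where $s$ and $\bar x$ are the location and the key of the
first participant;
\item for a second participant at $s_2$ with key $\bar x_2$, the equality of the
two channels and the term $A_{s_2}(\bar x_2)$, which is replaced by
$A_s(\bar x_2)-[\bar x=\bar x_2]$ if $s_2=s$.
\end{itemize}
The updates subtract $1$ at the old location and key of each participant, add $1$
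at its new location and key, and add $1$ for a created thread. Assigning a value
$t$ to the variable $u$ of the thread with tag $i$ becomes
$U_u(i)\mathrel{+}=t-U_u(i)$. Finally, if $x_{\id{new}}$ exists we subtract $1$
from $\id{Free}(x_{\id{new}})$, and if it is a name we add $1$ to
$\id{Name}(x_{\id{new}})$.

\begin{proposition}\label{prop:trans}
Let $M$ represent $G$.
\begin{enumerate}
\item For every closed $t$, the value of $t^\bullet$ in $M$ is the value of $t$
in $G$.
\item Every successor of $M$ represents a successor of $G$.
\item If $M$ has a free element, then every successor of $G$ is represented by a
successor of $M$, and this step uses at most one free element.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows by induction on terms, for all valuations of the name
variables in $N$. The guard of an array rule is nonzero exactly when all its
factors are. This means that the $x_c$ denote the constants, $x_{\id{new}}$ is
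free, the keys belong to distinct threads at the required locations, the channels
agree, and the program guards are nonzero. These are the conditions for the
corresponding step of the program, and the updates record its effect. Which fresh
name or tag is chosen is immaterial, since representation is up to renaming.
\end{proof}

\section{Verification of \TDLC\ Programs}
\label{sec:verif}

We shall bound the length of a shortest violating run. By the following lemma,
such a bound gives a decision procedure.

\begin{lemma}\label{lem:search}
Given $\calT$, $t$ and $L$, one can decide in elementary time whether some run of
length at most $L$ violates $t$, and find one if it exists.
\end{lemma}
\begin{proof}
Up to the choice of fresh names, there are finitely many sequences of at most $L$
choices of rules and participants. Along such a sequence, the locations and names
do not depend on numeric values. Introduce an indeterminate for each execution of
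an item $u:={?}$. Then all guards, and the final value of $t$, are polynomials in
these indeterminates. The sequence yields a violating run exactly when their
product is a nonzero polynomial. If this product has degree $\delta$, it is
nonzero at some point with coordinates in $\{0,\ldots,\delta\}$.
\end{proof}

\paragraph{Symbolic Backward Reachability}
Fix a program $\calT$, its array system, and a closed term $t$. Let $d\geq2$
bound the arities, the number of name parameters of each rule, and the length of
$t^\bullet$ and of every term in a rule. Put $C=4d^2$. A \emph{basic term} is an
equality $[x=y]$ or a term
\[
\sum_{y_1}\cdots\sum_{y_p}A_1(\bar w_1)\cdots A_q(\bar w_q),\qquad 0\le p,q\le d .
\]
A term has \emph{degree at most $\delta$} if it is equivalent to a polynomial of
degree at most $\delta$ in basic terms, with rational coefficients.

Let $\rho$ be a rule whose numeric parameters have been replaced by rationals,
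and let $f$ be a term without numeric variables. Rename the name parameters of
$\rho$ apart from all variables of $f$. Let $f^\rho$ be obtained from $f$ by
replacing every atom $A(\bar y)$ by \eqref{eq:update}, and put
\[
\pre_\rho(f)=g\cdot f^\rho ,
\]
where $g$ is the guard of $\rho$. Under any valuation, $\pre_\rho(f)$ is nonzero
exactly when $\rho$ can fire and $f$ is nonzero in the successor. The point of
the next lemma is that $d$ does not grow under this operation.

\begin{lemma}\label{lem:pre}
The term $t^\bullet$ has degree at most $C$. If $f$ has degree at most $\delta$,
where $\delta\geq1$, then $\pre_\rho(f)$ has degree at most $C\delta$.
\end{lemma}
\begin{proof}
Consider an expression with at most $d$ sums in front of a product of at most $d$
atoms and $r$ equalities. An equality $[y=y]$ can be dropped. An equality between
a bound variable $y$ and another variable can be removed, together with $\sum_y$,
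by substituting for $y$. The remaining equalities involve only free variables and
can be moved out of the sums. So the expression has degree at most $r+1$.

By distributivity, a term of length at most $d$ without numeric variables is a
linear combination of such expressions with $r\le d$. Hence $t^\bullet$, the
guard $g$ and the update terms $t_i$ have degree at most $d+1\le C$.

Now let $\beta$ be a basic term, and expand the product in $\beta^\rho$. The
terms $t_i$ do not depend on the bound variables of $\beta$, so they can be moved
out of its sums. Each summand is then a product of at most $d$ terms $t_i$ and
one expression as above with $r\le d^2$. Its degree is at most
$d(d+1)+d^2+1\le3d^2$. Thus $\pre_\rho(f)$ has degree at most
$d+1+3d^2\delta\le C\delta$.
\end{proof}

A sequence $(M_1,f_1),\ldots,(M_L,f_L)$ of stores and terms is \emph{triangular}
if, for every $n$,
\begin{itemize}
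\item $f_n$ has degree at most $C^{n+1}$, and its free variables belong to a
nonempty list of at most $nd$ name variables;
\item $f_n$ is nonzero in $M_n$ under some valuation;
\item $f_n$ is zero in $M_j$ under every valuation, for all $j>n$.
\end{itemize}

\begin{lemma}\label{lem:tri}
Let $H_L\Rightarrow H_{L-1}\Rightarrow\cdots\Rightarrow H_0$, with $H_L=G_0$, be
a shortest run that violates $t$. There is a triangular sequence
$(M_n,f_n)_{1\le n\le L}$ in which $M_n$ represents $H_n$.
\end{lemma}
\begin{proof}
Represent $H_L$ by a store $M_L$ with $L$ free elements.
Proposition~\ref{prop:trans} gives stores $M_{L-1},\ldots,M_0$ that represent the
other configurations. Let $\rho_n$ be the rule that leads from $M_n$ to
$M_{n-1}$, with its numeric parameters replaced by the values used in that step.
Put $f_0=t^\bullet$ and $f_n=\pre_{\rho_n}(f_{n-1})$.

The variables of $f_n$ are the name parameters of $\rho_1,\ldots,\rho_n$, and
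Lemma~\ref{lem:pre} bounds its degree. The run itself gives a valuation under
which $f_n$ is nonzero in $M_n$. If $f_n$ were nonzero in $M_j$ for some $j>n$,
then by Proposition~\ref{prop:trans} a violation could be reached from $H_j$ in
$n$ steps. This would give a violating run of length $L-j+n<L$.
\end{proof}

\paragraph{Representation over Trees}
In general triangular sequences can be arbitrarily long: let $M_n$ be a cycle of
length $n+2$ and let $f_n$ detect such cycles. We now define stores on which
their length is bounded.

A \emph{tree} is a finite rooted tree in which every internal node has exactly a
left and a right child. We write $a\wedge b$ for the lowest common ancestor. The
\emph{skeleton} of a tuple $\bar a=(a_1,\ldots,a_n)$ of leaves, $n\geq1$, is the
set of the nodes $a_i\wedge a_j$. With the inherited ancestor and left--right
relations it is a tree with fewer than $2n$ nodes.

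The \emph{type} of $\bar a$ is its skeleton up to isomorphism, with the position
of each $a_i$ marked. If $\bar a$ has type $\tau$ and $\nu$ is a node of $\tau$,
then $\bar a[\nu]$ denotes the corresponding node of the skeleton.

\begin{definition}
Let $T$ be a tree with set of leaves $D$, and let $k\geq1$. A function
$f:D^n\to\Rat$ has \emph{rank at most $k$ over $T$} if for every type $\tau$
there are functions $\varphi_{\tau,l,\nu}$ from the nodes of $T$ to $\Rat$ such
that
\begin{equation}\label{eq:rank}
f(\bar a)=\sum_{l=1}^{k}\ \prod_{\nu\in\tau}\varphi_{\tau,l,\nu}(\bar a[\nu])
\qquad\text{for all $\bar a$ of type $\tau$.}
\end{equation}
A configuration $G$ has \emph{tree rank at most $k$} if all the functions $A_s^G$
have rank at most $k$ over one tree with set of leaves $D(G)$.
\end{definition}

Constants, unary functions and $[a_1=a_2]$ have rank at most $1$ over every tree.
In particular, tree rank puts no condition on the values of numeric variables.

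The \emph{left depth} $\ld(v)$ of a node is the number of left edges on the path
from the root to $v$. The \emph{left height} of a tree is the largest left depth
of a node. Passing to a skeleton does not increase the left height.

Suppose that $T$ witnesses tree rank at most $k$ for $G$, and that $M$ represents
$G$. For each free element of $M$, add a new root with that element as its left
child, and extend the functions $\varphi$ by zero. Then \emph{all} arrays of $M$
have rank at most $k$ over the resulting tree. If $T$ has left height at most
$h$, where $h\geq1$, so does the new tree. We use this observation without
further mention.

\begin{lemma}\label{lem:closure}
Fix a tree $T$ with set of leaves $D$.
\begin{enumerate}
\item If $f,f':D^n\to\Rat$ have rank at most $k$ and $k'$, then $ff'$ has rank at
most $kk'$.
\item Permuting, identifying or adding arguments does not increase the rank.
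\item If $f:D^{n+1}\to\Rat$ has rank at most $k$, where $n\geq1$, then
$\bar a\mapsto\sum_{b\in D}f(\bar a,b)$ has rank at most $9nk$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), multiply the two expansions. For (2), note that the type of $\bar a$
determines the type of any tuple $(a_{i_1},\ldots,a_{i_r})$, and the position of
its skeleton inside that of $\bar a$. The other nodes receive the constant
function $1$.

For (3), fix the type $\tau$ of $\bar a$. It determines which entries of $\bar a$
coincide. By (2), the leaves $b\in\{a_1,\ldots,a_n\}$ contribute at most $nk$
products of the form in \eqref{eq:rank}.

Let $b$ be any other leaf. Let $w$ be its lowest ancestor that has some $a_i$
below it, and let $v$ be the lowest common ancestor of the $a_i$ below $w$. Then
$v=\bar a[\nu]$ for some $\nu$, and the skeleton of $(\bar a,b)$ is that of
$\bar a$ together with $w$ and $b$. Classify $b$ by $\nu$ and by the side of $w$
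on which $b$ lies. There are fewer than $4n$ classes, and $\tau$ and the class
determine the type of $(\bar a,b)$.

Consider the class given by $\nu$ and the left side; the right side is symmetric.
Let $v'$ be the parent of $v$ in the skeleton of $\bar a$, if there is one. The
class consists of all leaves in the left subtrees of the nodes $w$ that have $v$
in their right subtree and, if $v'$ exists, lie strictly below $v'$. On this
class
\[
f(\bar a,b)=\sum_{l=1}^k\Bigl(\prod_{\mu\in\tau}\varphi_{l,\mu}(\bar a[\mu])\Bigr)
\varphi'_l(w)\,\varphi''_l(b),
\]
with functions that depend only on $\tau$ and the class. For an internal node $w$
and any node $z$, define
\[
\psi_l(w)=\varphi'_l(w)\sum_{\substack{b\text{ a leaf of the}\\
\text{left subtree of }w}}\varphi''_l(b),\qquad
\Phi_l(z)=\sum_{\substack{w\,:\ z\text{ lies in the}\\
\text{right subtree of }w}}\psi_l(w).
\]
The sum of $\varphi'_l(w)\varphi''_l(b)$ over the class is $\Phi_l(v)$ if $\nu$
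is the root of $\tau$. Otherwise it is
\[
\Phi_l(v)-\bigl(\Phi_l(v')+\epsilon\,\psi_l(v')\bigr),
\]
where $\epsilon$ is $1$ if $\nu$ is a right child in $\tau$ and $0$ if not. This
is a difference of two functions, each of one node of the skeleton. So the class
contributes at most $2k$ products, and the total is at most $nk+8nk$.
\end{proof}

\paragraph{From Triangular Sequences to Bad Sequences}
An \emph{embedding} $e:S\to T$ of trees is an isomorphism from $S$ onto a
skeleton in $T$. Embeddings compose and preserve the in-order of nodes. If
$\bar a$ is a tuple of leaves of $S$, then $e(\bar a)$ has the same type as
$\bar a$, and $e(\bar a)[\nu]=e(\bar a[\nu])$.

For trees with node labels in $\Nat^m$, write $(S,\mu)\sqsubseteq(S',\mu')$ if
some embedding $e:S\to S'$ satisfies $\mu(v)\le\mu'(e(v))$ componentwise for all
$v$. This is the homeomorphic embedding of terms. By Dickson's lemma and the tree
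theorem \citep{Hig52,Kru60} it is a well-quasi-order. That is, every \emph{bad}
sequence, in which no member is $\sqsubseteq$ a later one, is finite. The
\emph{size} of $(S,\mu)$ is its number of nodes plus the sum of all entries of
its labels.

The next proof uses the leading monomial argument behind the basis theorems of
\citet{Coh67} and \citet{HS12}, in a form that keeps track of sizes.

\begin{lemma}\label{lem:key}
From $\calT$, $t$ and $k$ one can compute, in elementary time, a number $m$ with
the following property. Let $(M_n,f_n)_{1\le n\le L}$ be triangular, and suppose
that the arrays of $M_n$ have rank at most $k$ over a tree $T_n$. Then there is a
bad sequence $(S_n,\mu_n)_{1\le n\le L}$ of $\Nat^m$-labelled trees such that
$S_n$ is a skeleton in $T_n$ and $(S_n,\mu_n)$ has size at most $C^{n+2}$.
\end{lemma}
\begin{proof}
\emph{Coordinates.} A basic term has at most $d^2$ free variables. Let
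$\mathcal B$ be the set of basic terms with free variables among
$w_1,\ldots,w_{d^2}$, up to renaming of bound variables. This set is finite, and
every basic term arises from one of its members by substituting variables for the
$w_i$. By Lemma~\ref{lem:closure}, each $\beta\in\mathcal B$ defines in $M_j$ a
function of $d^2$ arguments whose rank over $T_j$ is at most $K=(18d^2k)^d$.

Let $I$ be the set of quadruples $(\beta,\tau,l,\nu)$, where
$\beta\in\mathcal B$, $\tau$ is a type of $d^2$-tuples, $1\le l\le K$ and
$\nu\in\tau$. Put $m=|I|$. For each $j$ and $\beta$, fix an expansion
\eqref{eq:rank} of $\beta$ in $M_j$. For a node $v$ of $T_j$ and
$c=(\beta,\tau,l,\nu)$, let $\lambda_j(v,c)$ be the value
$\varphi_{\tau,l,\nu}(v)$ in that expansion.

For a tree $S$, let $\Rat[S]$ be the polynomial ring in the indeterminates
$X_{v,c}$, where $v$ is a node of $S$ and $c\in I$. For $P\in\Rat[S]$ and an
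embedding $e:S\to T_j$, let $P\langle j,e\rangle$ be the value of $P$ at
$X_{v,c}=\lambda_j(e(v),c)$.

\smallskip
\emph{From terms to polynomials.} Choose a tuple $\bar a_n$ such that
$f_n(\bar a_n)\neq0$ in $M_n$. Let $S_n$ be its skeleton and
$\iota_n:S_n\to T_n$ the inclusion. Write $f_n$ as a polynomial of degree at most
$C^{n+1}$ in basic terms. Under the valuation $\bar a_n$, each of these basic
terms has the form $\beta(\bar b)$, where $\beta\in\mathcal B$ and $\bar b$ is a
tuple of leaves of $S_n$ of some type $\tau$. Replace it by
\[
\sum_{l=1}^{K}\ \prod_{\nu\in\tau}X_{\bar b[\nu],(\beta,\tau,l,\nu)} .
\]
This gives $P_n\in\Rat[S_n]$ of degree at most $2d^2C^{n+1}$. Embeddings preserve
types and the nodes $\bar b[\nu]$. So for every $j$ and every embedding
$e:S_n\to T_j$, the number $P_n\langle j,e\rangle$ is the value of
$f_n(e(\bar a_n))$ in $M_j$. By triangularity, $R=P_n$ satisfies
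\begin{equation}\label{eq:sep}
R\langle n,\iota_n\rangle\neq0,\qquad
R\langle j,e\rangle=0\quad\text{for all $j>n$ and all embeddings $e:S_n\to T_j$.}
\end{equation}

\smallskip
\emph{Leading monomials.} Fix a linear order on $I$. Order the indeterminates of
$\Rat[S]$ by the in-order of $v$ and then by $c$. Order monomials by total degree
and then lexicographically. An embedding $e:S\to S'$ induces the renaming
$X_{v,c}\mapsto X_{e(v),c}$, which preserves this monomial order.

Among the polynomials of $\Rat[S_n]$ that satisfy \eqref{eq:sep}, choose $R_n$
with the least leading monomial $\lm R_n$. Let $\mu_n(v)$ be the vector of the
exponents of the $X_{v,c}$, $c\in I$, in $\lm R_n$. Since $\lm R_n\le\lm P_n$,
the size of $(S_n,\mu_n)$ is at most $2nd+2d^2C^{n+1}\le C^{n+2}$.

Suppose that $i<n$ and that $e$ witnesses $(S_i,\mu_i)\sqsubseteq(S_n,\mu_n)$.
Then $\lm e(R_i)=e(\lm R_i)$ divides $\lm R_n$. So there are a monomial $Y$ and a
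rational $q$ such that the leading terms cancel in
\[
R=R_n-q\,Y\,e(R_i).
\]
For $j\geq n$ and any embedding $e':S_n\to T_j$ we have
$e(R_i)\langle j,e'\rangle=R_i\langle j,e'\circ e\rangle=0$, because $j>i$. Thus
$R$ agrees with $R_n$ at all the points that occur in \eqref{eq:sep}. It
therefore satisfies \eqref{eq:sep}, and in particular is not the zero polynomial.
But $\lm R<\lm R_n$, which contradicts the choice of $R_n$. Hence the sequence is
bad.
\end{proof}

\subsection{Programs of Bounded Tree Rank}

\begin{theorem}\label{thm:rank}
There is an algorithm that, given a \TDLC\ program $\calT$, a closed term $t$ and
a number $k$ such that all reachable configurations have tree rank at most $k$,
decides whether $t$ is an invariant.
\end{theorem}
\begin{proof}
Compute $C$ and $m$. Consider the bad sequences of $\Nat^m$-labelled trees whose
$n$-th member has size at most $C^{n+2}$, for every $n$. Each has finitely many
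extensions by one member, and none is infinite. By K\"onig's lemma there are
finitely many of them. Since $\sqsubseteq$ is decidable, we can list them by
increasing length and find their maximal length $L$.

By Lemmas~\ref{lem:tri} and~\ref{lem:key}, a shortest violating run, if there is
one, has length at most $L$. We conclude with Lemma~\ref{lem:search}.
\end{proof}

\begin{example}\label{ex:groups}
In the following plain program, a manager with variables $g,h,a$ enrols users in
a first group. It then forms further groups, each from some members of the
preceding one. A thread $\id{Member}(g',a')$ starts at $\id{cur}$ and records one
membership.
\[
\begin{array}{ll}
m_0\to m_1\ [g:=\id{new}] & m_3\xrightarrow{g?\tuple{y}}m_4\ [a:=y]\\[2pt]
m_1\to m_2\ [a:=\id{new}] & m_4\to m_3\ [\id{run}\ \id{Member}(h,a)]\\[2pt]
m_2\to m_1\ [\id{run}\ \id{Member}(g,a)]\qquad & m_3\to m_5\ [g:=h]\\[2pt]
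m_1\to m_3\ [h:=\id{new}] & m_5\to m_3\ [h:=\id{new}]\\[6pt]
\id{cur}\xrightarrow{g'!\tuple{a'}}\id{old} &
\id{old}\xrightarrow{c!\tuple{g',a'}}\id{old}
\end{array}
\]
The last rule keeps all past memberships available on the constant channel $c$.
We may add an observer thread that receives on $c$, and stores and compares the
names it reads. The membership relation can contain arbitrarily large complete
bipartite graphs. So the program is not depth-bounded in the sense of the next
subsection. Nevertheless its reachable configurations have tree rank~$1$.

To see this, let $g_0,g_1,\ldots$ be the groups in order of creation, and let
$r(a)$ be the number of threads at $\id{old}$ that hold the user $a$. These
threads belong to $g_0,\ldots,g_{r(a)-1}$. There is at most one thread at
$\id{cur}$ that holds $a$, and it belongs to $g_{r(a)}$. Let block $i$ consist of
$g_i$ and the users with $r(a)=i$, and put the constants in block $0$. Take any
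tree on each block, and join these trees from left to right by \emph{top} nodes.

Then $A_{\id{old}}(g,a)=1$ exactly when $g$ is a group, $a$ is a user, $g$ is to
the left of $a$, and $g\wedge a$ is a top node. Likewise $A_{\id{cur}}(g,a)=1$
exactly when $g$ is a group, $a$ is a user with a thread at $\id{cur}$, and
$g\wedge a$ is not a top node. All other entries are $0$, so both arrays have
rank $1$. Each remaining array $A_s$ has at most one nonzero entry, and has rank
$1$ as well.
\end{example}

\subsection{Depth-Bounded and Monadic Programs}

\begin{definition}
The \emph{sharing graph} of a configuration has the used names as vertices. Two
distinct names are adjacent if some thread holds both. The \emph{depth} of the
configuration is the largest number of vertices on a simple path of this graph. A
program is \emph{depth-bounded} if the depth of its reachable configurations is
bounded.
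\end{definition}

This follows the characterization of bounded depth by simple paths in
\citet{Mey08}.

\begin{lemma}\label{lem:depth}
Let $G$ have depth at most $k$, and let its keys have length at most $r$. Then
$G$ has tree rank at most $(k+2)^r$, witnessed by a tree of left height at most
$k+1$.
\end{lemma}
\begin{proof}
Take a depth-first search forest of the sharing graph. Its branches have at most
$k$ vertices, and any two adjacent names lie on a common branch. Hence all names
of a thread lie on one branch. Make all other roots children of the first root,
and make each tag a child of the deepest name of its thread. We obtain a rooted
tree $F$ on $D(G)$, of arbitrary branching, with levels in $\{0,\ldots,k+1\}$.
Every key lies on a branch of $F$.

For $a\in D(G)$ with children $b_1,\ldots,b_p$ in $F$, define a binary tree $T_a$
recursively. Its rightmost branch has $p$ internal nodes and ends in the leaf
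$a$. The left subtrees of these nodes are $T_{b_1},\ldots,T_{b_p}$. Let $T$ be
the tree obtained for the root of $F$. In $T$, the left depth of the leaf $a$ is
its level in $F$. Its ancestors of the same left depth are the nodes on the
rightmost branch of $T_a$. So $a$ is equal to $b$ or an ancestor of $b$ in $F$ if
and only if $\ld(a\wedge b)=\ld(a)$.

Let $A_s^G$ have arity $n$. For $\bar p\in\{0,\ldots,k+1\}^n$, let $j(\bar p)$ be
the first position of a largest entry. For an element $a$ of level
$p_{j(\bar p)}$, put $\varphi_{\bar p}(a)=A_s^G(b_1,\ldots,b_n)$, where $b_i$ is
the element of level $p_i$ on the path from the root of $F$ to $a$. Put
$\varphi_{\bar p}=0$ elsewhere. Since $A_s^G$ vanishes on tuples that do not lie
on a branch,
\[
A_s^G(\bar a)=\sum_{\bar p}\varphi_{\bar p}(a_{j(\bar p)})
\prod_{i=1}^n[\ld(a_i)=p_i]\cdot[\ld(a_i\wedge a_{j(\bar p)})=p_i].
\]
Each factor depends on one node of the skeleton, whose position is determined by
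the type of $\bar a$. There are $(k+2)^n$ summands.
\end{proof}

We refer to \citet{Sch16} for the fast-growing function $F_{\varepsilon_0}$ and
the complexity class $\Feps$.

\begin{theorem}\label{thm:depth}
The following problem is decidable and $\Feps$-complete: given any \TDLC\ program,
a closed term $t$ and a number $k\geq1$, do all reachable configurations have
depth at most $k$ and satisfy $t=0$? Hardness holds for plain programs that
respect the depth bound, with upward closed violations.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $E(y,y')$ be the sum of the terms
$\sum_{s(\bar w;\bar v)}[w_i=y]\cdot[w_j=y']$ over all locations $s$ and
positions $i,j$. The term
\[
\id{deep}_k=\sum_{y_0}\cdots\sum_{y_k}\ \prod_{i<j}(1-[y_i=y_j])\cdot
\prod_{i<k}E(y_i,y_{i+1})
\]
is nonnegative, and it is positive exactly when the depth exceeds $k$. So the
question is whether $t'=t^2+\id{deep}_k$ is an invariant.

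Take a shortest run $H_L\Rightarrow\cdots\Rightarrow H_0$ that violates $t'$. By
minimality, $H_1,\ldots,H_L$ have depth at most $k$. These are the only
configurations that occur in the triangular sequence of Lemma~\ref{lem:tri}. By
Lemmas~\ref{lem:depth} and~\ref{lem:key}, there is a bad sequence of $L$ trees of
left height at most $k+1$, with labels in $\Nat^m$, whose $n$-th member has size
at most $C^{n+2}$. Here $m$ and $C$ are elementary in the size $\ell$ of the
input.

Lemma~\ref{lem:eps} in the appendix now gives $L\le F_{\varepsilon_0}(p(\ell))$
for a fixed primitive recursive $p$. Computing this bound and applying
Lemma~\ref{lem:search} takes time elementary in the bound, so the problem is in
$\Feps$ \citep{Sch16}.

\smallskip
\emph{Lower bound.} A \emph{nested counter system} acts on finite unordered
rooted trees of height at most $h$, with labels from a finite set. A rule
$(p_0,\ldots,p_i)\to(q_0,\ldots,q_j)$, where $i,j\le h$, selects a path
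$v_0,\ldots,v_i$ from the root with labels $p_0,\ldots,p_i$. It relabels $v_l$ by
$q_l$ for $l\le\min(i,j)$. If $j>i$ it appends below $v_i$ a new path labelled
$q_{i+1},\ldots,q_j$. If $j<i$ it deletes the subtree at $v_{j+1}$. Coverability
asks whether a given initial tree can reach a tree from which a given target tree
is obtained by deleting subtrees. With $h$ part of the input, this problem is
$\Feps$-hard (\citealp{DT16}; see \citealp{BS26} for a corrected proof).

Represent a node with label $q$ by a thread at location $q$ that holds the name
of its parent and its own name. The parent of the root is $\bot$. These threads
have two further locations, the initial location $\id{born}$ and $\id{dead}$.
For all locations $q\neq\id{dead}$ and $q'$, a node can move from $q$ to $q'$
while sending its two names on a constant channel $c_{q,q'}$.

A single controller first builds the initial tree, with one variable for each of
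its nodes, and then simulates one rule at a time. It keeps the name of the last
visited node in a variable $x$, starting with $\bot$. To visit and relabel the
next node, it receives a pair on the appropriate channel, checks that the first
component equals $x$, and stores the second in $x$. To append a node, it
generates a name, creates the thread, and moves it from $\id{born}$ to its label
in the same way. To delete a subtree, it moves $v_{j+1},\ldots,v_i$ to
$\id{dead}$, after which no node of that subtree can be visited. Between rules it
resets its variables to $\bot$ and passes through a location $\id{idle}$.

At $\id{idle}$, the nodes with no dead node on their path from the root form a
reachable tree of the nested counter system, and every reachable tree arises in
this way. So the target is coverable exactly when the program can cover its
encoding together with the idle controller. Proposition~\ref{prop:up} turns this
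into a term.

Finally, let the controller have $r$ variables. Removing the names it holds from
the sharing graph leaves a forest whose simple paths have at most $2h+3$
vertices. So the depth is always at most $k=(r+1)(2h+4)$. Since $\Feps$ is closed
under complement, the reduction is complete.
\end{proof}

\begin{theorem}\label{thm:monadic}
There is an algorithm that, given a depth-bounded \TDLC\ program and a closed
term, decides whether the term is an invariant. No bound on the depth has to be
given. In particular, invariance is decidable for all monadic \TDLC\ programs.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:depth} to the term $0$ with $k=1,2,\ldots$ until the
answer is positive. Then apply it to the given term with this $k$. The sharing
graphs of a monadic program have no edges, so their depth is $1$.
\end{proof}

Invariants of a prescribed shape can also be found automatically. An example is
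the set of all polynomial equations of a given degree between the numbers $\#s$.

\begin{corollary}
Let a program be depth-bounded, or be given with a bound on its tree rank. From
closed terms $t_1,\ldots,t_r$ one can compute a basis of the space of those
$c\in\Rat^r$ for which $\sum_ic_it_i$ is an invariant.
\end{corollary}
\begin{proof}
Maintain a finite set $V$, initially empty, of values of $(t_1,\ldots,t_r)$ in
reachable configurations. The required space is contained in the orthogonal
complement $V^\perp$. Test each vector of a basis of $V^\perp$. If all of them
give invariants, we are done. Otherwise Lemma~\ref{lem:search}, applied with
increasing $L$, finds a reachable value outside the span of $V$, and we add it to
$V$. This happens at most $r$ times.
\end{proof}

\section{Conclusions and Related Work}
\label{sec:concl}

We have shown that safety of name-passing threads can be decided without
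monotonicity of the program or of the property. It suffices that guards and
violations are expressed by nonzero counting terms, and that a bound on the tree
rank is known. For depth-bounded programs such a bound can be computed.

Two questions remain open. We do not know whether the bound can be omitted from
the input in Theorem~\ref{thm:rank}. We have also not determined the exact
complexity of invariance for monadic programs; the hardness in
Theorem~\ref{thm:depth} needs the depth to grow with the input.

\paragraph{Related Work}
The language, and the plan of verifying it through a low level encoding, come
from \citet{Del07}. Plain monadic programs are close to $\nu$-Petri nets
\citep{RF11}, for which coverability is $\mathbf F_{\omega\cdot2}$-complete
\citep{LS16}. For plain programs and upward closed violations,
Theorems~\ref{thm:depth} and~\ref{thm:monadic} correspond to known results on the
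$\pi$-calculus: coverability with unknown depth \citep{WZH10}, checking a given
depth bound \citep{HMM14}, and $\Feps$-completeness \citep{Bal22}. Sharper bounds
for fixed depth are given by \citet{BS26}. Our theorems add counting in
properties and guards, numeric variables, and, in Theorem~\ref{thm:rank},
configurations of unbounded depth.

The pairing of disequality guards with equality assertions is taken from
\citet{MOS04}. \citet{Gou10} combines polynomial programs with well-structured
systems through Noetherian spaces. \citet{BDSW17} use chains of ideals to obtain
complexity bounds for polynomial automata. These works have a fixed finite number
of numeric variables.

Basis theorems for infinitely many indeterminates go back to \citet{Coh67}; see
also \citet{HS12}. Versions for indeterminates indexed by trees are due to
\citet{LSn23} and \citet{GL24}, and the last step of Lemma~\ref{lem:key} is a
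quantitative argument of the same kind. The closest algorithmic work is that of
\citet{GLo25}, who compute equivariant Gr\"obner bases and apply them to
orbit-finite polynomial automata. There the well-quasi-order hypothesis concerns
the indeterminates of the system itself. They show that ideal membership is
undecidable once monomials can encode arbitrarily long paths, as products of
entries of a binary array can. We allow arrays of any arity and sums over the
domain, restrict only the reachable stores, and never test ideal membership.

Tree rank is an ordered and weighted relative of the tree models that define
shrub-depth and $m$-partite cographs \citep{GHNOO19}. The elimination of sums in
Lemma~\ref{lem:closure} is related in spirit to the evaluation of aggregate
queries on sparse structures \citep{Tor20}.

\appendix
\section{Bad Sequences of Trees of Bounded Left Height}

We prove the estimate used in Theorem~\ref{thm:depth} by the method of residuals
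of \citet{SS11}. Write an ordinal $\alpha<\varepsilon_0$ as
$\omega^{\beta_1}+\cdots+\omega^{\beta_r}$ with $\beta_1\geq\cdots\geq\beta_r$,
and put $|\alpha|=\sum_i(1+|\beta_i|)$. We use the following standard fact. It
combines the length function theorem for ordinals \citep{Sch14} with the
robustness of the fast-growing hierarchy under a change of base function
\citep[Section~4]{Sch16}.
\begin{quote}
For every strictly increasing elementary function $g$ there is a primitive
recursive function $p$ such that every sequence
$\varepsilon_0>\alpha_0>\alpha_1>\cdots>\alpha_L$ with $|\alpha_i|\le g^i(n)$ for
all $i$ satisfies $L\le F_{\varepsilon_0}(p(n))$. Here $g^i$ is the $i$-th
iterate of $g$.
\end{quote}

\begin{lemma}\label{lem:eps}
There is a primitive recursive function $p$ with the following property. A bad
sequence of $\Nat^m$-labelled trees of left height at most $h$, whose $n$-th
member has size at most $C^{n+2}$ for all $n\geq1$, has length at most
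$F_{\varepsilon_0}(p(m+h+C))$.
\end{lemma}
\begin{proof}
For $\alpha=\sum_i\omega^{\beta_i}$ with $\beta_i=\sum_j\omega^{\gamma_{ij}}$,
define a quasi-order
\[
W(\alpha)=\bigsqcup_i\ \prod_jW(\gamma_{ij})^* .
\]
Distinct summands are incomparable, products are ordered componentwise, and words
are ordered by Higman's subword embedding. Thus $W(0)$ is empty, $W(1)$ is a
point, and $W(1)^*$ is $\Nat$. The \emph{norm} of an element is the greatest
length of a word that occurs in it, at any level of nesting.

\smallskip
\emph{Encoding trees.} Put $W_0=\Nat^m$ and
$W_{i+1}=(\Nat^m\times W_i)^*\times\Nat^m$. A tree of left height $0$ is a leaf,
and is encoded by its label. A tree of left height at most $i+1$ is encoded in
$W_{i+1}$ by following its rightmost branch. We record the label and the left
subtree of each internal node, and then the label of the final leaf. If two
encodings are ordered, so are the trees under $\sqsubseteq$. The norm of an
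encoding is at most the size of the tree. Moreover $W_h=W(\alpha_0)$ for an
ordinal with $|\alpha_0|=O((h+1)m)$. It therefore suffices to consider bad
sequences in $W(\alpha_0)$.

\smallskip
\emph{Residuals.} Call a map $\pi$ a \emph{reflection} if it does not increase
norms and $\pi(b)\le\pi(b')$ implies $b\le b'$. Reflections preserve bad
sequences. Let $a\in W(\alpha)$ have norm at most $x$, where $x\geq1$, and put
$s=|\alpha|$. We claim that $\{b:a\not\le b\}$ has a reflection into $W(\alpha')$
for some $\alpha'$ with
\[
\alpha'<\alpha,\qquad|\alpha'|\le(5x^2s^{x+1})^{s+1}.
\]
We argue by induction on $s$. Let $a=(a_j)_j$ lie in the summand
$\prod_jW(\gamma_j)^*$. The other summands are left unchanged. If $b$ lies in
this summand and $a\not\le b$, choose $j$ such that the word $a_j=c_1\cdots c_n$
does not embed in $b_j$. Greedy matching gives some $i$ with $1\le i\le n$ and a
factorization
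\[
b_j=v_1e_1v_2\cdots e_{i-1}v_i ,
\]
in which the $e_l$ are letters and no letter of $v_l$ is greater than or equal to
$c_l$. By induction, the set of letters that are not greater than or equal to
$c_l$ has a reflection into some $W(\gamma'_{jl})$ with $\gamma'_{jl}<\gamma_j$.
Applying these reflections letter by letter, we obtain a reflection into
\[
\bigsqcup_{j,i}\ \Bigl(\prod_{j'\neq j}W(\gamma_{j'})^*\Bigr)\times
W(\gamma_j)^{i-1}\times\prod_{l\le i}W(\gamma'_{jl})^* .
\]
Expand $W(\gamma_j)^{i-1}$ by distributivity. Each resulting summand arises from
the original one by replacing one factor $W(\gamma_j)^*$ by finitely many factors
$W(\gamma)^*$ with $\gamma<\gamma_j$. Its exponent is therefore smaller than the
original exponent. Together with the unchanged summands, we obtain $W(\alpha')$
with $\alpha'<\alpha$.

By induction, $y=(5x^2s^{x+1})^s$ bounds $s$ and all the $|\gamma'_{jl}|$. There
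are at most $xs^{x+1}$ new summands, and each contributes at most
$s+xs+x(y+1)\le4xy$ to $|\alpha'|$. Hence
$|\alpha'|\le s+4x^2s^{x+1}y\le5x^2s^{x+1}y$, which proves the claim.

\smallskip
\emph{Descent.} Given a bad sequence of length $L$ in $W(\alpha_0)$, apply the
claim to its first member, reflect the remaining members, and repeat. This yields
$\alpha_0>\alpha_1>\cdots>\alpha_L$. Put $n_i=\max(|\alpha_i|,C^{i+3})$. Then
$n_{i+1}\le g(n_i)$ for the elementary function $g(n)=(5n^{n+3})^{n+1}$, so
$|\alpha_i|\le g^i(n_0)$. The fact quoted above gives the bound.
\end{proof}

\end{document}
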